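\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Tailoring the Activation Function Cannot Replace Over-parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Sun and Srikant showed that, with a small cubic regularizer, $n+1$ rectified quadratic neurons eliminate all bad local minima on any $n$ samples. On quadratically separable data in $\R^d$, $2d+4$ quadratic neurons suffice. They asked whether every dataset has an activation function of its own for which the required width does not depend on $n$. We give a negative answer for all continuous activations with one-sided Taylor expansions at zero, and hence for all piecewise smooth ones. We construct cubically separable datasets in $\R^4$ on which all these activations simultaneously need $\Omega(n)$ neurons. So the order of their first bound is optimal even if the activation is designed after seeing the data, and their second bound does not extend from degree two to degree three. The result holds for regularizers of any fixed order. Its main ingredient is that, on our datasets, one corner of the activation creates a bad valley which no choice of the rest of the activation can remove.
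\end{abstract}

\section{Introduction}

Can a well-designed neuron do the work of a wide layer? For representation, it can. There are activation functions with which a network of fixed size approximates every continuous function on a cube \cite{maiorov,yarotsky}. If the activation may depend on the data, a single neuron fits any $n$ samples with distinct inputs: project the inputs to $n$ distinct numbers and let the activation interpolate the labels.

For the optimization landscape the answer is less clear. Liang, Sun and Srikant \cite{lss} studied binary classification with a regularizer that makes the loss coercive, and called a local minimum bad if its training error is nonzero. They proved that $n+1$ rectified quadratic units (ReQU) leave no bad local minimum, and that ReQU networks need about this many neurons in the worst case. They also found that matching the activation to the data can help a great deal. If a quadratic polynomial separates the classes, then $2d+4$ neurons with activation $t^2$ suffice, however large $n$ is. This led them to the following question \cite[Section 4.2]{lss}:
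\begin{center}
\emph{Does every dataset admit an activation function for which the width needed\\ to eliminate bad local minima is independent of the number of samples?}
\end{center}
We show that the answer is no for piecewise smooth activations, in the regime of small regularization in which both positive results are proved.

\subsection{Our Strategy: Trapping Neurons at a Corner}

The difficulty is the order of the quantifiers. The dataset is fixed first. The activation may then encode the labels, so that one neuron is already a perfect classifier and all the others are spare. We must find a bad local minimum without knowing the activation.

We first make the labels orthogonal to all polynomials of low degree. If the activation is smooth enough at zero, the zero network is then a bad local minimum. A successful activation must therefore have a corner, that is, a jump in a derivative of low order.

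Under magnification, a corner looks like a polynomial plus a truncated power $t_+^\nu$, and only finitely many $\nu$ can occur. We plant in the data, for each $\nu$, a bad network of truncated powers in which all polynomial parts cancel. Every activation with such a corner can imitate this network using small inner weights. The neurons might still escape by growing their weights and reaching the rest of the activation. A few distant samples, which we call \emph{guards}, prevent this: they make the first departure from the truncated power increase the loss. Since the sign of that departure is unknown, we plant one network for each sign.

\subsection{Overview of Main Results}

For the regularizer of \cite{lss}, our results are as follows.
\begin{itemize}[leftmargin=*]
\item There are arbitrarily large cubically separable datasets in $\R^4$ with the following property. For every piecewise smooth activation, every width $6\le m\le n/C$ and all sufficiently small regularization coefficients, some local minimum misclassifies at least $m$ samples. Here $C$ depends only on the loss. The width required by the best such activation is thus $\Theta(n)$.
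\item If the activation has a jump in its first or second derivative, the unregularized loss on these datasets has a bad valley. No sufficiently small coercive regularizer removes it.
\item Among the activations $t_+^p$ with $p>0$, ReQU is the only one that succeeds on all datasets at any width.
\end{itemize}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the theorems and Section~\ref{sec:disc} discusses their scope. Section~\ref{sec:proof} contains the proofs, except for two short ones given in the appendix, and Section~\ref{sec:conc} concludes.

\subsection{Related Works}

The closest result is Proposition~1 of \cite{lss}, which gives a bad local minimum when $m<n$. It concerns ReQU alone, its input dimension grows with $n$, and its proof uses that ReQU vanishes on a half-line. The same authors later obtained an upper bound of $n+1$ neurons for ReLU with weight decay \cite{lss21}. Boursier et al.\ \cite{boursier} studied how wide a ReLU network with weight decay must be for most activation regions to contain a global minimum. In these works the activation is fixed.

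Several lower bounds for unregularized losses cover many activations, but let the data depend on the activation or on its class. Venturi, Bandeira and Bruna \cite{venturi} construct spurious valleys for non-negative activations. Ding, Li and Sun \cite{ding} construct sub-optimal local minima for a large class of activations, and Liang et al.\ \cite{liang18} give counterexamples for classification class by class. Li, Ding and Sun \cite{li} exhibit targets and a network of width $n-1$ with a bad strict local minimum. None of these statements excludes a different activation that succeeds on the same data.

Other works use one dataset for a restricted family of activations. Yun, Sra and Jadbabaie \cite{yun} do so for networks with two hidden neurons, and He, Wang and Tao \cite{he} for piecewise linear activations. They too concern unregularized losses, whose non-strict local minima need not survive the addition of a regularizer. We know of no earlier width lower bound for the regularized problem in which the activation is chosen after the data.

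We borrow three classical ideas. Cancelling Taylor terms between neurons with small inner weights is standard in approximation theory \cite{pinkus}. Giving the two classes equal power sums is the Prouhet--Tarry--Escott device. We pass from densities to finite datasets by the averaging theorem of Seymour and Zaslavsky \cite{sz}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Network.} Write $t_+=\max\{t,0\}$ and $[m]=\{1,\dots,m\}$. A network of width $m$ with activation $\sigma$ computes
\[
f(x;\theta)=\sum_{j=1}^m a_j\,\sigma(u_j(x)),\qquad u_j(x)=w_j^\top x+b_j ,
\]
where $\theta$ collects all $a_j$, $w_j$ and $b_j$.

\medskip\noindent\textbf{Data and loss.} A dataset $\D=\{(x_i,y_i)\}_{i=1}^n$ has distinct inputs and labels $y_i=\pm1$. A polynomial $q$ \emph{separates} it if $y_iq(x_i)>0$ for all $i$. For a univariate loss $\ell$ and a regularizer $V$, put
\[
E(\theta)=\sum_{i=1}^n\ell(-y_if(x_i;\theta)),\qquad L(\theta)=E(\theta)+V(\theta).
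\]
A local minimum of $L$ is \emph{bad} if it misclassifies a sample. The regularizer of \cite{lss} is
\begin{equation}\label{eq:reg}
V_\lambda(\theta)=\frac13\sum_{j=1}^m\lambda_j\Big[|a_j|^3+2\big(\|w_j\|^2+b_j^2\big)^{3/2}\Big],\qquad\lambda\in(0,\infty)^m .
\end{equation}

\noindent\textbf{Required width.} Let $m^*(\D,\sigma)$ be the least $m_0$ such that, for every $m\ge m_0$, there are vectors $\lambda$ arbitrarily close to $0$ for which $E+V_\lambda$ has no bad local minimum. It is $\infty$ if there is no such $m_0$. This asks for less than \cite{lss} provides, namely almost all small $\lambda$. Theorem~1 and Proposition~2 of \cite{lss} give
\begin{equation}\label{eq:known}
m^*(\D,t_+^2)\le n+1\ \text{ for all }\D,\qquad m^*(\D,t^2)\le 2d+4\ \text{ if a quadratic separates }\D .
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

Fix an integer $K\ge1$. The setting of \cite{lss} is $K=2$.

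\begin{assumption}[Loss]\label{as:loss}
The function $\ell:\R\to[0,\infty)$ is convex, non-decreasing and $C^2$, with $\ell'(0)>0$ and $\ell''(0)>0$.
\end{assumption}

\begin{assumption}[Activation]\label{as:act}
The function $\sigma:\R\to\R$ is continuous, and there are numbers $c_k^+,c_k^-$ such that, for every $J$,
\[
\sigma(t)=\sum_{k=0}^Jc_k^\pm t^k+O(|t|^{J+1})\qquad\text{as }t\to0^\pm .
\]
\end{assumption}

\begin{assumption}[Regularizer]\label{as:reg}
The function $V$ is continuous, non-negative and coercive. Moreover, $V(0)=0$, and $V(\theta)\ge c\|\theta\|^{K+1}$ near $0$ for some $c>0$.
\end{assumption}

\noindent\textbf{Remarks:} (i) Assumption~\ref{as:loss} covers the logistic loss and the smoothed hinge losses $(1+z)_+^p$ with $p\ge3$. (ii) Assumption~\ref{as:act} holds for every continuous $\sigma$ that is $C^\infty$ on $[-\delta,0]$ and on $[0,\delta]$ for some $\delta>0$. This includes ReLU, ReQU, ELU, sigmoids and continuous splines with any number of knots. Away from zero, only continuity is required. (iii) The regularizer \eqref{eq:reg} satisfies Assumption~\ref{as:reg} with $K=2$. Weight decay and the $\ell_1$ penalty satisfy it for every $K\ge1$.

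\subsection{One Dataset for All Activations}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:loss} there is a constant $C=C(K,\ell)$ such that, for every integer $M\ge2K+2$, some dataset $\D_M$ in $\R^4$ with $2M\le n\le CM$ samples has both of the following properties.
\begin{itemize}[leftmargin=2em]
\item[(1)] A polynomial of degree $K+1$ separates $\D_M$.
\item[(2)] Let $\sigma$ satisfy Assumption~\ref{as:act} and let $2K+2\le m\le M$. Then there are $\theta_0$ and $\delta>0$ such that, whenever $V$ satisfies Assumption~\ref{as:reg} and $V(\theta_0)<\delta$, the loss $E+V$ has a local minimum that misclassifies at least $m$ samples.
\end{itemize}
\end{theorem}

The condition $V_\lambda(\theta_0)<\delta$ holds for all small $\lambda$, whatever the ratios between its entries. Taking $K=2$ and $m=M$, and using \eqref{eq:known} for the upper bound, we obtain the answer to the question.

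\begin{corollary}\label{cor}
Under Assumption~\ref{as:loss}, there are cubically separable datasets $\D$ in $\R^4$ of arbitrarily large size $n$ with
\[
n/C\ <\ \min_\sigma m^*(\D,\sigma)\ \le\ n+1,
\]
where the minimum is over all activations satisfying Assumption~\ref{as:act}.
\end{corollary}

\noindent\textbf{Remarks:} (i) Both $\sigma$ and $V$ may be chosen with full knowledge of the inputs and labels. Only $\ell$ and $K$ are fixed in advance. (ii) At width $m=M$, the training error of the bad local minimum is at least the constant $1/C$.

\subsection{Corners Create Valleys}

We say that $\sigma$ has a \emph{corner} if $c_k^+\ne c_k^-$ for some $k\le K$. In this case the obstruction does not come from the regularizer.

\begin{theorem}\label{thm:valley}
Let $\sigma$ satisfy Assumption~\ref{as:act} and have a corner, and let $2K+2\le m\le M$. On the dataset $\D_M$, there are a closed set $\Omega$ of parameters and a number $E_1$ such that the set
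\[
U=\{\theta\in\Omega:E(\theta)<E_1\}
\]
is nonempty, lies in the interior of $\Omega$, and consists of networks that misclassify at least $m$ samples.
\end{theorem}

\noindent\textbf{Remarks:} (i) The set $U$ is open, and a continuous path that starts in $U$ and does not increase $E$ never leaves it. (ii) Translating $\sigma$ only shifts the biases, so the theorem also holds for a corner at any other point where $\sigma$ has one-sided expansions.

\section{Discussions}\label{sec:disc}

\subsection{Network Size}

In $\R^4$, by \eqref{eq:known}, twelve neurons suffice for every quadratically separable dataset. By Corollary~\ref{cor}, cubically separable data can require $\Theta(n)$ neurons. The cause is not a lack of representation power. Assumption~\ref{as:act} allows an activation that equals ReQU near zero and interpolates the labels elsewhere. With it, one neuron classifies $\D_M$ perfectly, and yet a network of $M$ neurons has a bad valley.

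We have not estimated $C$. Theorem~\ref{thm:main} says nothing about the widths $m<2K+2$, which do not affect the threshold $m^*$. For activations with a corner, it also says nothing about regularizers that are not small.

\subsection{Activation Function}

Fractional powers $t_+^p$ do not satisfy Assumption~\ref{as:act}. They are suggested as possible substitutes for ReQU in \cite[Section 3.2]{lss}. With the regularizer \eqref{eq:reg} they fail for a simpler reason. As in \cite{liang18,ding}, the bad local minimum is a constant network.

\begin{proposition}\label{prop}
Let Assumption~\ref{as:loss} hold. There are datasets $\D'$ and $\D''$ in $\R$, with six and seven samples, such that $E+V_\lambda$ has a bad local minimum for every $m\ge1$ and every $\lambda\in(0,\infty)^m$ in each of the following cases.
\begin{itemize}[leftmargin=2em]
\item[(1)] The dataset is $\D'$, $\sigma$ is continuous, and $\sigma(t)=o(t^2)$ as $t\to0$.
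\item[(2)] The dataset is $\D''$, $\sigma$ is continuous on $\R$ and $C^2$ on $\R\setminus\{0\}$, $\sigma(0)=0$, and $\sigma(t)/t^2$ is unbounded near $0$.
\end{itemize}
\end{proposition}

The two cases cover $t_+^p$ for $p>2$ and for $0<p<2$. The proof is in Appendix~\ref{app:prop}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $\PP$ be the space of polynomials on $\R^4$ of degree at most $K$, with any fixed norm. The next lemma lists all that we need from the dataset. It is proved in Section~\ref{sec:data}.

\begin{lemma}\label{lem:data}
For every $M\ge2K+2$ there is a dataset $\D_M$ in $\R^4$ with $2M\le n\le C(K,\ell)M$, separated by a polynomial of degree $K+1$, such that
\begin{equation}\label{eq:moments}
\sum_{i=1}^ny_iq(x_i)=0\qquad\text{for all }q\in\PP .
\end{equation}
Moreover, let $2K+2\le m\le M$, $\nu\in[K]$ and $\tau=\pm1$. Then there are affine functions $v_j$, numbers $\alpha_j\ne0$ and indices $i(j)\in[n]$, for $j\in[m]$, such that
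\[
F=\sum_{j=1}^m\alpha_j(v_j)_+^\nu\qquad\text{and}\qquad z_i=y_i\ell'(-y_iF(x_i))
\]
have the following properties.
\begin{itemize}[leftmargin=3em]
\item[(P1)] $v_j(x_{i(j)})=1$, and $0<|v_j(x_i)|<1$ for $i\ne i(j)$.
\item[(P2)] $\sum_j\alpha_jv_j^k\equiv0$ for $k=0,\dots,K$.
\item[(P3)] The linear map that sends $(q_0,\dots,q_m)\in\PP^{m+1}$ to the values of $q_0+\sum_j\I\{v_j>0\}q_j$ on the inputs is injective. Its image $W\subset\R^n$ is orthogonal to $z$.
\item[(P4)] For every $j$ we have $\tau\alpha_jz_{i(j)}>0$. Also $\tau\alpha_j\sum_iz_i\psi(v_j(x_i))>0$ whenever, for some integer $k>K$, the function $\psi$ satisfies $\psi(t)=t^k$ for $t\ge0$ and $|\psi(t)|\le|t|^k$ for $t<0$.
\item[(P5)] $\ell''(-y_iF(x_i))>0$ for all $i$, and $y_iF(x_i)<0$ for at least $m$ indices $i$.
\end{itemize}
\end{lemma}

We call $F$ the \emph{reference network} of type $(\nu,\tau)$. Given the lemma and Theorem~\ref{thm:valley}, part (2) of Theorem~\ref{thm:main} follows in two steps.

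\medskip\noindent\textbf{Step 1: no corner.} Here $\sigma(t)=P(t)+o(|t|^K)$ for a polynomial $P$ of degree at most $K$. Convexity of $\ell$ and \eqref{eq:moments} give, as $\theta\to0$,
\[
E(\theta)\ \ge\ n\ell(0)-\ell'(0)\sum_ja_j\sum_iy_i\sigma(u_j(x_i))\ =\ E(0)-o(\|\theta\|^{K+1}).
\]
By Assumption~\ref{as:reg}, $\theta=0$ is a strict local minimum of $E+V$. Its output is constant, and the classes have equal size by \eqref{eq:moments}. So it misclassifies at least $n/2\ge m$ samples.

\medskip\noindent\textbf{Step 2: a corner.} Take $\Omega$, $E_1$ and $U$ from Theorem~\ref{thm:valley}. Choose $\theta_0\in U$ and put $\delta=E_1-E(\theta_0)$. The coercive function $E+V$ attains its minimum over $\Omega$ at some $\theta^*$, and
\[
E(\theta^*)\le E(\theta^*)+V(\theta^*)\le E(\theta_0)+V(\theta_0)<E_1 .
\]
Hence $\theta^*\in U$. It is interior to $\Omega$, so it is a local minimum of $E+V$. \qed

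\subsection{Proof of Theorem~\ref{thm:valley}}

Put $d_k=c_k^+-c_k^-$, and let $\nu$ be the least index with $d_\nu\ne0$. By continuity $d_0=0$, so $\nu\in[K]$. Write
\[
\sigma(t)=P(t)+\sum_{k=\nu}^Kd_kt_+^k+e(t),\qquad P(t)=\sum_{k=0}^Kc_k^-t^k,\qquad e(t)=O(|t|^{K+1}).
\]
Replacing $\sigma(t)$ by $c\,\sigma(\pm t)$, with $c\ne0$, is an invertible linear change of the parameters. It preserves the set $\{k:d_k\ne0\}$ and replaces $e(t)$ by $c\,e(\pm t)$. We may therefore reflect $\sigma$ when convenient, and we always rescale afterwards so that $d_\nu=1$.

We use the reference network of type $(\nu,\tau)$, with $\tau$ to be chosen in Step~3. Below, $c$ and $C$ denote positive constants that depend only on $\ell$, the dataset and the reference network. Network outputs, including $F$, are identified with their vectors of values in $\R^n$.

\medskip\noindent\textbf{Step 1: the region.} By (P1) there are $\delta_0>0$ and $\rho<1$ with the following property. If $v$ is affine and $\|v-v_j\|\le\delta_0$, then $v$ has the same sign as $v_j$ at every input, and $|v(x_i)|\le\rho$ for $i\ne i(j)$. For $R\in(0,\infty]$ define the closed set
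\[
\Omega_R=\big\{\theta:\ 0\le r_j\le R\ \text{ and }\ \|u_j-r_jv_j\|\le\delta_0r_j\ \text{ for all }j\big\},\qquad r_j:=u_j(x_{i(j)}).
\]
For $\theta\in\Omega_R$ put $\beta_j=a_jr_j^\nu$ and $\tilde v_j=u_j/r_j$, with $\tilde v_j=v_j$ if $r_j=0$. The output splits as $f=g+\Delta$, where
\[
g=\sum_ja_jP(u_j)+\sum_j\I\{v_j>0\}q_j,\qquad q_j=\beta_j\sum_{k=\nu}^Kd_kr_j^{k-\nu}\tilde v_j^{\,k},\qquad\Delta=\sum_ja_je(u_j).
\]
Both $g$ and $F$ lie in $W$, so $z^\top(f-F)=z^\top\Delta$.

The function $f\mapsto\sum_i\ell(-y_if_i)$ is convex. Let $E_*$ be its value at $F$. Its gradient there is $-z$, and its Hessian there is positive definite by (P5). Therefore
\begin{equation}\label{eq:expand}
E(\theta)-E_*=D(f)-z^\top\Delta,\qquad D(f)\ge c\min\{\|f-F\|^2,\|f-F\|\},
\end{equation}
where $D$ is the remainder of the first-order expansion at $F$. Also $D(f)\le C\|f-F\|^2$ when $\|f-F\|\le1$.

For $0<r\le R$, let $\theta(r)\in\Omega_R$ be given by $u_j=rv_j$ and $a_j=\alpha_j/r^\nu$. By (P2) its polynomial part cancels, so
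\begin{equation}\label{eq:test}
g=F+\sum_{k=\nu+1}^Kd_kr^{k-\nu}\sum_j\alpha_j(v_j)_+^k\qquad\text{at }\theta(r).
\end{equation}
In particular $E(\theta(r))\to E_*$ as $r\to0$. The set
\[
U(R,\gamma)=\{\theta\in\Omega_R:E(\theta)<E_*+\gamma\}
\]
is thus nonempty whenever $\gamma>0$.

\medskip\noindent\textbf{Step 2: points of low loss are close to the reference network.} Put
\[
\eta=\sup_{0<|t|\le R}\frac{|e(t)|}{|t|^\nu},\qquad\e=\eta+\sum_{k=\nu+1}^K|d_k|R^{k-\nu},
\]
omitting the terms with $d_k=0$. We claim that, as $\e\to0$ and $\gamma\to0$,
\begin{equation}\label{eq:close}
f\to F,\qquad\beta_j\to\alpha_j,\qquad\tilde v_j\to v_j,\qquad\|\Delta\|=O(\eta)\qquad\text{uniformly on }U(R,\gamma).
\end{equation}
Injectivity in (P3) gives
\begin{equation}\label{eq:inj}
\|q_j-\alpha_jv_j^\nu\|\le C\|g-F\|,
\end{equation}
and hence $\|\beta_j\tilde v_j^{\,\nu}-\alpha_jv_j^\nu\|\le C(\|g-F\|+\e|\beta_j|)$. At $x_{i(j)}$, where $\tilde v_j=v_j=1$, the polynomial on the left has value $\beta_j-\alpha_j$ and gradient $\nu(\beta_j\nabla\tilde v_j-\alpha_j\nabla v_j)$. Since $\alpha_j\ne0$ and $\nabla\tilde v_j$ is bounded, for small $\e$ we get
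\begin{equation}\label{eq:param}
|\beta_j-\alpha_j|+\|\tilde v_j-v_j\|\le C(\|g-F\|+\e).
\end{equation}
Next, $|u_j(x_i)|\le r_j\le R$, so $\|\Delta\|\le C\eta\sum_j|\beta_j|\le C\eta(1+\|g-F\|)$. As $\|g-F\|\le\|f-F\|+\|\Delta\|$, it follows for small $\e$ that $\|\Delta\|\le C\eta(1+\|f-F\|)$. On $U(R,\gamma)$, \eqref{eq:expand} now yields
\[
c\min\{\|f-F\|^2,\|f-F\|\}\le|\gamma|+C\eta(1+\|f-F\|).
\]
This forces $f\to F$. Then $\|\Delta\|=O(\eta)$ and $g\to F$, and \eqref{eq:param} completes the proof of \eqref{eq:close}.

Suppose that $\e$ and $|\gamma|$ are small. By \eqref{eq:close} and (P5), every point of $U(R,\gamma)$ misclassifies at least $m$ samples. It also has $\beta_j\ne0$, hence $r_j>0$, and $\|\tilde v_j-v_j\|<\delta_0$. It is therefore interior to $\Omega_R$ unless some $r_j$ equals $R$. So it remains to find $R$ and $\gamma$, with $\e$ and $|\gamma|$ arbitrarily small, such that
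\begin{equation}\label{eq:goal}
U(R,\gamma)\ne\emptyset,\qquad\text{and no point of $U(R,\gamma)$ has $r_j=R$ for any $j$.}
\end{equation}

\medskip\noindent\textbf{Step 3: the outer boundary.} Call $e$ \emph{flat} if $e(t)=O(|t|^k)$ at zero for every $k$. There are four cases.

\medskip\noindent\emph{Case 1: $e$ is not flat.} Let $k>K$ be the least index with $(c_k^+,c_k^-)\ne(0,0)$. Reflect so that $|c_k^+|\ge|c_k^-|$. Then $e(t)=c_k^+\psi(t)+o(|t|^k)$, where $\psi(t)=t^k$ for $t\ge0$ and $\psi(t)=(c_k^-/c_k^+)t^k$ for $t<0$. Choose $\tau=-\sgn c_k^+$. By (P4),
\[
A_j:=-c_k^+\alpha_j\sum_iz_i\psi(v_j(x_i))>0 .
\]
Let $R\to0$ and $\gamma=\frac12R^{k-\nu}\min_jA_j>0$. By \eqref{eq:close} and the positive homogeneity of $\psi$,
\[
-z^\top\Delta=\sum_j(A_j+o(1))\,r_j^{k-\nu}\qquad\text{uniformly on }U(R,\gamma).
\]
If some $r_j$ equals $R$ and $R$ is small, this exceeds $\gamma$. That contradicts \eqref{eq:expand}, so \eqref{eq:goal} holds.

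\medskip\noindent\emph{Case 2: $e$ is flat, and $d_k\ne0$ for some $\nu<k\le K$.} Take the largest such $k$ and either $\tau$. Let $R\to0$ and $\gamma=R^{2(k-\nu)+1}$. Suppose that a point of $U(R,\gamma)$ has $r_j=R$. The homogeneous part of degree $k$ of $q_j-\alpha_jv_j^\nu$ is $d_k\beta_jR^{k-\nu}(\nabla\tilde v_j^\top x)^k$, and $\nabla v_j\ne0$ by (P1). So \eqref{eq:close} and \eqref{eq:inj} give $\|g-F\|\ge c|d_k|R^{k-\nu}$. On the other hand, $\|\Delta\|=O(\eta)$ is smaller than every power of $R$. By \eqref{eq:expand}, $E(\theta)-E_*\ge c\,d_k^2R^{2(k-\nu)}>\gamma$ for small $R$, a contradiction.

\medskip\noindent\emph{Case 3: $e\equiv0$, and $d_k=0$ for $\nu<k\le K$.} Take $R=\infty$ and either $\tau$. Then $\e=0$, and \eqref{eq:goal} holds for every $\gamma>0$.

\medskip\noindent\emph{Case 4: $e$ is flat, $e\not\equiv0$, and $d_k=0$ for $\nu<k\le K$.} Now $e$ may vanish near zero, and it may oscillate arbitrarily. We choose $R$ so that neuron $j$ feels $e$ almost only through the sample $i(j)$. Put $A_j=|\alpha_jz_{i(j)}|$ and $A=\min_jA_j$. Fix an integer $k>K$ so large that, for both values of $\tau$,
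\begin{equation}\label{eq:k}
\rho^k\,\|z\|_1\sum_j|\alpha_j|\le A/8 .
\end{equation}
Let $t_0=\inf\{|t|:e(t)\ne0\}$. For $t_1>t_0$, flatness and continuity imply that $|e(t)|/|t|^k$ attains a positive maximum on $0<|t|\le t_1$. Let $t_1\downarrow t_0$ along a sequence on which the sign of the maximizer and the sign of $e$ there are constant. Reflect so that the maximizer is positive, and call it $R$. Choose $\tau=-\sgn e(R)$. Maximality gives
\begin{equation}\label{eq:record}
\eta=\frac{|e(R)|}{R^\nu}>0,\qquad|e(t)|\le\eta R^\nu\,(|t|/R)^k\quad\text{for }|t|\le R .
\end{equation}
Along the sequence, $R\to t_0$ and $\e=\eta\to0$. The latter follows from flatness if $t_0=0$, and from $e(t_0)=0$ if $t_0>0$.

Define $\phi(r)=-\tau e(r)/r^\nu$ on $(0,R]$, and let $\phi_*=\inf\phi$. Then $|\phi|\le\eta$ and $\phi(R)=\eta$. Also $\phi_*\le0$, because $\phi(r)\to0$ as $r\to0$. Put
\[
\gamma=\phi_*\sum_jA_j+\frac{A\eta}2 ,
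\]
which may be negative and tends to $0$. Consider
\[
-z^\top\Delta=-\sum_j\sum_i\beta_jz_i\,\frac{e(r_j\tilde v_j(x_i))}{r_j^\nu}.
\]
The term with $i=i(j)$ contributes $\tau\beta_jz_{i(j)}\phi(r_j)$, and $\tau\alpha_jz_{i(j)}=A_j$ by (P4). By \eqref{eq:record}, each other term is at most $|\beta_jz_i|\rho^k\eta$ in absolute value. With \eqref{eq:close} and \eqref{eq:k}, this shows that
\begin{equation}\label{eq:profile}
\Big|-z^\top\Delta-\sum_jA_j\phi(r_j)\Big|\le\big(\tfrac18+o(1)\big)A\eta
\end{equation}
on $U(R,\gamma)$. The same bound holds at every $\theta(r)$, where $\beta_j=\alpha_j$.

Choose $r\in(0,R]$ with $\phi(r)\le\phi_*+\eta^2$. At $\theta(r)$ we have $g=F$ by \eqref{eq:test}, so $D(f)=O(\eta^2)$. By \eqref{eq:expand} and \eqref{eq:profile}, eventually
\[
E(\theta(r))-E_*\le\phi_*\sum_jA_j+\big(\tfrac18+o(1)\big)A\eta<\gamma .
\]
Thus $U(R,\gamma)$ is nonempty. If one of its points had some $r_j=R$, then $\sum_jA_j\phi(r_j)\ge\phi_*\sum_jA_j+A\eta$, and eventually
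\[
E(\theta)-E_*\ge\phi_*\sum_jA_j+\big(\tfrac78-o(1)\big)A\eta>\gamma .
\]
This contradiction proves \eqref{eq:goal} in the last case. \qed

\subsection{Proof of Lemma~\ref{lem:data}}\label{sec:data}

Put $N=K+1$, and write points of $\R^4$ as $x=(\xi,\zeta,s)\in\R\times\R^2\times\R$. Let $\Pi\subset\R^2$ be the regular $4N$-gon of unit vectors with angles $\varphi=(2l+1)\pi/(4N)$, $0\le l<4N$. Give the vertex $p$ with angle $\varphi$ the sign $\chi(p)=\sqrt2\cos(N\varphi)\in\{\pm1\}$. The following facts are proved in Appendix~\ref{app:polygon}.

\begin{lemma}\label{lem:polygon}
\begin{itemize}[leftmargin=2em]
\item[(a)] $\sum_{p\in\Pi}\chi(p)q(p)=0$ for every polynomial $q$ of degree at most $K$.
\item[(b)] There are numbers $\Gamma_k\ge0$, with $\Gamma_N>0$, such that $\sum_{p'\in\Pi}\chi(p')\langle p,p'\rangle^k=\chi(p)\Gamma_k$ for all $p\in\Pi$ and all integers $k\ge0$.
\item[(c)] For $2N\le h<4N$ there are a set $S_h\subset\Pi$ of size $h$ and numbers $\kappa_p$, $p\in S_h$, such that $\chi(p)\kappa_p>0$ and $\sum_{p\in S_h}\kappa_pq(p)=0$ for every polynomial $q$ of degree at most $K$.
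\end{itemize}
\end{lemma}

A \emph{block type} is a triple $(h,\nu,\tau)$ with $2N\le h<4N$, $\nu\in[K]$ and $\tau=\pm1$. For each type define
\[
\Phi(\xi,\zeta)=\tau\sum_{p\in S_h}\kappa_p\big(\xi+\langle p,\zeta\rangle\big)_+^\nu ,\qquad Z=\{(\xi,\zeta):|\xi|<1,\ \|\zeta\|<1\}.
\]
Scale the $\kappa_p$ down so that $\ell'$ and $\ell''$ are positive on the closed interval $[-\sup_Z|\Phi|,\sup_Z|\Phi|]$. The $h$ distinct planes $\xi+\langle p,\zeta\rangle=0$, $p\in S_h$, cut $Z$ into open convex \emph{cells}. We say that a sample lies in a cell if its coordinates $(\xi,\zeta)$ do. The next lemma is proved in Section~\ref{sec:block}.

\begin{lemma}\label{lem:block}
For each type there is a finite dataset, called a block, all of whose samples $(x,y)$ lie in cells, such that:
\begin{itemize}[leftmargin=3em]
\item[(B1)] $\sum y\,q(x)=0$ for every $q\in\PP$, the sum being over the block.
\item[(B2)] $\sum y\,\ell'(-y\Phi(\xi,\zeta))\,q(x)=0$ for every $q\in\PP$, the sum being over the samples in any one cell.
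\item[(B3)] No nonzero $q\in\PP$ vanishes on all the samples in a cell.
\item[(B4)] At least $h$ samples have $y\,\Phi(\xi,\zeta)<0$.
\item[(B5)] Every sample has $y\,T_N(s)>0$, where $T_N$ is the Chebyshev polynomial of degree $N$.
\end{itemize}
\end{lemma}

\noindent\textbf{The dataset.} Take $M$ copies of the block of each type. Translate these copies in the $\xi$ direction by the distinct amounts $\xi_0=3,6,\dots,\Lambda$. Add $4N$ guards
\[
x=(2Q,\,Qp,\,s_0),\qquad y=\chi(p),\qquad p\in\Pi,
\]
where $s_0$ is a root of $T_N$. The number $n$ of samples does not depend on $Q$, and $2M\le n\le C(K,\ell)M$. Let $z_{\max}$ be an upper bound for $\ell'(\pm\Phi)$ on $Z$ for all types. Choose $Q$ so that
\begin{equation}\label{eq:Q}
Q>\Lambda,\qquad\ell'(0)\,\Gamma_N\,Q>n\,z_{\max}\,\Lambda .
\end{equation}
The inputs are distinct. Equation \eqref{eq:moments} follows from (B1) and Lemma~\ref{lem:polygon}(a). For small $\epsilon>0$, the polynomial $T_N(s)+\epsilon\operatorname{Re}(\zeta_1+\mathrm{i}\zeta_2)^N$ separates the dataset. Indeed, its first term decides the sign on the blocks, by (B5), and at a guard its value is $\epsilon Q^N\chi(p)/\sqrt2$.

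\medskip\noindent\textbf{The reference network.} Write $m$ as a sum of at most $M$ integers $h$ with $2N\le h<4N$. For each summand select a different block of type $(h,\nu,\tau)$. For a selected block at $\xi_0$ and each $p\in S_h$, create a neuron $j$ with
\[
v_j(x)=\frac{\xi-\xi_0+\langle p,\zeta\rangle}{3Q-\xi_0},\qquad\alpha_j=\tau\kappa_p(3Q-\xi_0)^\nu ,
\]
and let $i(j)$ be the index of the guard $p$.

At the guard $p'$, the numerator of $v_j$ is $2Q-\xi_0+Q\langle p,p'\rangle$. This is positive, and it reaches its maximum $3Q-\xi_0$ only at $p'=p$. At every other sample the numerator is nonzero and at most $\Lambda$ in absolute value. This proves (P1). The neurons of one block share their denominator, so Lemma~\ref{lem:polygon}(c) gives (P2) block by block.

On any other block, the functions $v_j$ of a selected block are all positive or all negative, and on the guards they are all positive. Their total contribution to $F$ vanishes there, again by Lemma~\ref{lem:polygon}(c). Hence $F$ equals the translate of $\Phi$ on each selected block, and $F=0$ at all other samples. Property (P5) follows from (B4) and the scaling of the $\kappa_p$.

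For (P3), partition the samples into the cells of the selected blocks, the unselected blocks, and the set of guards. All indicators $\I\{v_j>0\}$ are constant on each part. On each part, $z$ is orthogonal to $\PP$, by (B2), (B1) and Lemma~\ref{lem:polygon}(a) respectively. Thus $z\perp W$.

Now suppose that $q_0+\sum_j\I\{v_j>0\}q_j$ vanishes on all inputs. On each cell of a selected block it is a single polynomial, which is zero by (B3). The block of neuron $j$ has two cells that are separated only by the plane $v_j=0$, and their polynomials differ by $q_j$. So $q_j=0$ for all $j\ge1$, and then $q_0=0$. This proves (P3).

For (P4), note that $\tau\alpha_j$ has the sign $\chi(p)$ and that $z_{i(j)}=\ell'(0)\chi(p)$. This gives the first claim. For the second, multiply $\sum_iz_i\psi(v_j(x_i))$ by $\chi(p)(3Q-\xi_0)^k$. By Lemma~\ref{lem:polygon}(b), the guards contribute
\[
\ell'(0)\sum_{l=0}^k\binom kl(2Q-\xi_0)^{k-l}Q^l\,\Gamma_l\ \ge\ \ell'(0)\,\Gamma_N\,Q^k ,
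\]
since $k\ge N$ and $2Q-\xi_0>Q$. The other samples contribute at most $nz_{\max}\Lambda^k$ in absolute value, which is smaller by \eqref{eq:Q}. \qed

\subsection{Proof of Lemma~\ref{lem:block}}\label{sec:block}

We first construct densities for the two classes, and then replace them by finite sets using the following result.

\begin{theorem}[Seymour and Zaslavsky \cite{sz}; see also {\cite[Theorem 4]{kane}}]\label{thm:sz}
Let $\mu$ be a finite Borel measure of full support on a path-connected space, and let finitely many bounded continuous functions on this space be given. For every sufficiently large integer $k$ there is a list of $k$ points, not necessarily distinct, on which the average of each function equals its average with respect to $\mu$.
\end{theorem}

In Steps 1 and 2, $q$ denotes a polynomial in $(\xi,\zeta)$ of degree at most $K$.

\medskip\noindent\textbf{Step 1: densities.} For a unit vector $p$, let $O_p$ be the rotation taking $(1,0)$ to $p$. Its entries are linear in $p$. By rotation invariance of $Z$,
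\[
\int_Z(\xi+\langle p,\zeta\rangle)_+^\nu\,q(\xi,\zeta)=\int_Z(\xi+\zeta_1)_+^\nu\,q(\xi,O_p\zeta),
\]
and the right side is a polynomial in $p$ of degree at most $K$. By Lemma~\ref{lem:polygon}(c), $\int_Z\Phi q=0$ for all $q$.

On each cell, $\Phi$ is a polynomial. Call the cell \emph{active} if this polynomial is nonzero, and let $Z'$ be the union of the active cells. The polynomials of adjacent cells differ, so $Z'\ne\emptyset$. Put $\Psi=\ell'(\Phi)-\ell'(-\Phi)$ and $\omega=\Phi/\Psi$, with $\omega=1/(2\ell''(0))$ where $\Phi=0$. Then $\omega$ is continuous, is bounded above and below by positive constants, and satisfies
\begin{equation}\label{eq:density}
\int_{Z'}\Psi q\,\omega=0\qquad\text{for all }q .
\end{equation}
For $y=\pm1$, let $\mu_y$ be the measure on $Z'$ with density $\ell'(y\Phi)\,\omega$.

We perturb $\omega$ so that all masses $\mu_y(\CC)$ of active cells become rational. Consider the functions $\I_\CC\,\ell'(\Phi)$ and $\I_\CC\,\ell'(-\Phi)$ for active cells $\CC$, together with $\Psi q$ for non-constant monomials $q$. They are linearly independent on $Z'$. To see this, suppose that
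\[
A_\CC\,\ell'(\Phi)+B_\CC\,\ell'(-\Phi)+\Psi q=0\quad\text{on each active cell }\CC,\qquad q(0)=0 .
\]
The origin is in the closure of every cell and $\Phi(0)=0$, so $A_\CC+B_\CC=0$. Then $(A_\CC+q)\Psi=0$ on $\CC$. Since $\Psi\ne0$ on a dense subset of $\CC$, we get $q\equiv-A_\CC$. Hence $q=0$ and $A_\CC=B_\CC=0$.

The Gram matrix of these bounded functions is therefore invertible. By adding a small linear combination of them to $\omega$, we can move their integrals against $\omega$ to any nearby values. Keep the integrals of the functions $\Psi q$ at zero. Move the masses $\mu_y(\CC)$ to rational values with $\sum_\CC\mu_+(\CC)=\sum_\CC\mu_-(\CC)$. This equality is the case $q=1$ of \eqref{eq:density}, so it held before the perturbation. The new $\omega$ is positive, bounded and continuous on each active cell, and it still satisfies \eqref{eq:density}.

\medskip\noindent\textbf{Step 2: finite lists.} Let $J$ be a large integer such that all $J\mu_y(\CC)$ are integers. For each active cell $\CC$ and each $y$, Theorem~\ref{thm:sz} gives a list $X_{\CC,y}$ of $J\mu_y(\CC)$ points of $\CC$ such that
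\[
\sum_{X_{\CC,y}}G=J\int_\CC G\,d\mu_y
\]
whenever $G$ is a polynomial of degree at most $2K$, a function $\ell'(-y\Phi)q$, or $\Phi_+$. For an inactive cell, let $X_{\CC,+}=X_{\CC,-}$ be any finite subset of $\CC$ on which no nonzero $q$ vanishes. Give the entries of $X_{\CC,y}$ the label $y$.

These labelled lists satisfy (B1)--(B4) for polynomials in $(\xi,\zeta)$. In an inactive cell the two labels cancel, so (B2) holds there and the cell contributes nothing to (B1). Property (B1) is then \eqref{eq:density}. In an active cell, the sum in (B2) equals
\[
J\sum_{y=\pm1}y\int_\CC\ell'(-y\Phi)\,\ell'(y\Phi)\,q\,\omega=0 .
\]
Taking $G=q^2$ gives (B3). Finally, $\Phi\not\equiv0$ and $\int_Z\Phi=0$, so $\int_\CC\Phi_+\,d\mu_->0$ for some cell. As $\Phi$ is bounded, for large $J$ at least $h$ entries of $X_{\CC,-}$ have $\Phi>0$. This is (B4).

\medskip\noindent\textbf{Step 3: the fourth coordinate.} Assign pairwise distinct numbers $t\in(0,1)$ to all entries of all lists. Replace an entry $(\xi,\zeta)$ with label $y$ and number $t$ by the $N$ samples $((\xi,\zeta,s),y)$, where $s$ runs over the $N$ distinct real roots of $T_N(s)=yt$. All inputs are now distinct, and (B4) and (B5) hold.

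By Newton's identities, the power sums of these roots up to degree $K=N-1$ do not depend on $yt$. So the sum of $q\in\PP$ over the $N$ samples equals $\bar q(\xi,\zeta)$, where $\bar q$ has degree at most $K$ and is the same polynomial for all entries. Thus (B1) and (B2) carry over to $\PP$.

If $q\in\PP$ vanishes on the samples in a cell, then for each entry in that cell $q(\xi,\zeta,\cdot)$ has $K+1$ roots, and so is zero. The coefficient of each power of $s$ in $q$ therefore vanishes on the lists of the cell, and is zero by Step~2. This proves (B3). \qed

\section{Conclusions}\label{sec:conc}

With a small regularizer of fixed order, no piecewise smooth activation eliminates bad local minima at sublinear width on our datasets, even if it is designed for them. In the worst case, ReQU is therefore optimal among these activations up to a constant factor, and the sample-independent bound of \cite{lss} stops at quadratically separable data. It remains open whether one dataset can defeat all continuous activations, with no assumption at zero, and whether the lower bound persists when the regularization is not small.

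\appendix

\section{Proof of Lemma~\ref{lem:polygon}}\label{app:polygon}

The sum of $e^{\mathrm{i}j\varphi}$ over the vertices of $\Pi$ is zero unless $4N$ divides $j$.

(a) On the circle, $q$ is a trigonometric polynomial of degree less than $N$. So $\cos(N\varphi)\,q$ has only frequencies $j$ with $0<|j|<2N$, and its sum over $\Pi$ vanishes.

(b) Write $\cos^kt=\sum_jb_{kj}e^{\mathrm{i}jt}$, where all $b_{kj}\ge0$. Summing over the vertex angles $\varphi'$,
\[
\sum_{\varphi'}e^{\mathrm{i}N\varphi'}\cos^k(\varphi'-\varphi)=e^{\mathrm{i}N\varphi}\,\Gamma_k,\qquad\Gamma_k=4N\sum_{j\equiv-N\ (\mathrm{mod}\ 4N)}b_{kj}.
\]
Take real parts, and note that $\Gamma_N=4N\,2^{-N}$.

(c) The vertices form $2N$ adjacent pairs of equal sign, and the signs of consecutive pairs alternate. Choose one vertex from each pair. Polynomials of degree at most $K$ span a space of dimension $2N-1$ on the circle. So there is a nontrivial relation $\sum\kappa_pq(p)=0$ on the $2N$ chosen vertices, valid for all such $q$.

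Fix two consecutive chosen vertices, and join the other $2K$ in pairs by $K$ lines. The product of the equations of these lines vanishes at those $2K$ vertices and has the same nonzero sign at the two fixed ones. Hence the coefficients of the two fixed vertices are both zero or have opposite signs. It follows that all coefficients are nonzero and alternate, and we may assume that $\chi(p)\kappa_p>0$.

Now let $S_h$ be any set of $h$ vertices that meets every pair, and add these relations over all choices contained in $S_h$. \qed

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

(1) Let $\D'$ have positive inputs $1,5,6$ and negative inputs $2,3,7$. Its labels are orthogonal to all quadratics. Step~1 of the proof of Theorem~\ref{thm:main}, with $K=2$ and $P=0$, shows that $\theta=0$ is a bad local minimum.

(2) Let $\D''$ have positive inputs $\pm\frac1{10},\pm\frac7{10}$ and negative inputs $0,\pm\sqrt{3/8}$. Each class has mean $0$ and mean square $\frac14$. Let $(a,b)$ minimize the coercive loss $L=E+V_\lambda$ on the subspace $w=0$. The output there is the constant $c=\sum_ja_j\sigma(b_j)$, and $E=\psi(c)$, where $\psi(c)=4\ell(-c)+3\ell(c)$. Stationarity in $a_j$ reads
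\[
\psi'(c)\,\sigma(b_j)+\lambda_ja_j|a_j|=0 .
\]
If $\psi'(c)=0$, then $a=0$ and $c=0$, contradicting $\psi'(0)=-\ell'(0)\ne0$. So $\psi'(c)\ne0$.

Suppose that some $b_j=0$. Then $a_j=0$. Replacing $(a_j,b_j)$ by $(\pm t,t)$ with the appropriate sign changes $L$ by $-(|\psi'(c)|+o(1))\,|t\sigma(t)|+\lambda_j|t|^3$. This is negative for suitable small $t$, contradicting minimality. So all $b_j\ne0$, and $L$ is $C^2$ near $(a,b,0)$.

Let $H$ be the Hessian of $E$ in $b$ at this point, and put $B=\operatorname{diag}(\lambda_j|b_j|)\succ0$. Minimality in $b$ gives $H+4B\succeq0$. Since both classes have mean square $\frac14$, the Hessian of $L$ in $w$ is $\frac14H+2B\succeq B\succ0$. So $L$ is convex in $w$ near $(a,b,0)$. Since both classes have mean zero, $\nabla_wL(a',b',0)=0$ for all nearby $(a',b')$. Therefore
\[
L(a',b',w)\ge L(a',b',0)\ge L(a,b,0)
\]
in a neighborhood of $(a,b,0)$. This local minimum has constant output, so it is bad. \qed

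\end{document}
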